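\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{example}{\bf Example}

\newcommand{\Dep}{\bm{\Delta}_{\rm prior}}
\newcommand{\Decom}{\bm{\Delta}_{\rm com}}
\newcommand{\Pc}{\tilde{P}_{\rm com}}
\newcommand{\bPc}{\bm{\tilde{P}}_{\rm com}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Short Proofs of Two Theorems on Robust Controller Design from Prior Knowledge and Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the two design theorems of Berberich, Scherer, and Allg\"ower for discrete-time systems whose unknown parameters and data noise obey quadratic multiplier constraints.
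Both theorems certify a state-feedback controller through a strict matrix inequality.
The first bounds the $\mathcal{H}_2$-norm when there is no disturbance feedthrough.
The second allows an additional nonlinear uncertainty with a multiplier description, and it guarantees quadratic performance for any invertible index whose inverse has a negative semidefinite disturbance block.
Our proofs evaluate the design inequality at explicit vectors.
The first theorem then follows from a telescoping sum and the second from completing squares.
No dualization lemma, inertia computation, or cited performance theorem is needed.
\end{abstract}

\section{Introduction}\label{sec:intro}
Noisy measurements of a partially known plant leave a set of models that cannot be told apart, and a controller has to work for all of them.
Berberich, Scherer, and Allg\"ower~\cite{BSA} describe this set by adding multipliers that encode prior knowledge to multipliers computed from data.
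They obtain matrix inequalities that guarantee robust $\mathcal{H}_2$-performance~\cite[Theorem~1]{BSA} and, with a nonlinear uncertainty in the loop, robust quadratic performance~\cite[Theorem~2]{BSA}.
Since the data constrain the \emph{transpose} of the unknown parameter, these inequalities concern the dual system.
The main work in the proofs is to get back to the original system.
In this paper, we do so by choosing the vector at which the inequality is evaluated.

\vskip4pt\noindent\textit{Related work}\vskip2pt

In~\cite{BSA}, the set of consistent models is first rewritten in terms of a transformed full-block uncertainty.
The $\mathcal{H}_2$-theorem is then deduced from a robust analysis theorem~\cite[Theorem~10.2]{Sch00} and a matrix inequality characterization of the $\mathcal{H}_2$-norm~\cite[Proposition~3.13]{SW}.
The proof for quadratic performance is longer.
It perturbs a multiplier, determines the inertia of two matrices, applies the full-block S-procedure~\cite{Sch01}, uses the dualization lemma~\cite[Lemma~4.9]{SW} twice, and appeals to a robust performance theorem~\cite[Theorem~10.4]{Sch00}.

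Related conditions for a single quadratic noise bound are derived in~\cite{vWCM,vWCET}, where necessity is proved as well.
The closest alternative treatment of the dualization step is due to van Waarde, Camlibel, Rapisarda, and Trentelman~\cite{vWCRT}.
Assuming a prescribed inertia of the supply rate, they show with Haynsworth's inertia theorem that primal and dual dissipativity are equivalent.
This result is applied to synthesis in~\cite{NvW}.
Kristovi\'c, Joki\'c, and Lazar~\cite{KJL} instead factorize the positive semidefinite output block of the performance index and take successive Schur complements, which leads to different design conditions.

Two known ideas enter our argument.
Inserting the uncertainty into a multiplier inequality is the elementary direction of the S-procedure~\cite{Sch01,vWCM}.
Passing between a system and its dual by convex conjugation of the storage function is the method of Goebel, Teel, Hu, and Lin~\cite{GTHL}, who treat stability and dissipativity, including passivity and finite gain, for linear differential inclusions.
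The choice of test vector in Section~\ref{sec:nonlinear} is a quadratic, discrete-time form of their idea, which we apply to the indefinite performance index as well as to the storage function.

\vskip4pt\noindent\textit{Contribution}\vskip2pt

We prove both theorems of~\cite{BSA}, with unchanged design inequalities, directly from the system equations.
As in~\cite{BSA}, the $\mathcal{H}_2$-result requires zero disturbance feedthrough, and the quadratic performance result requires an invertible index whose inverse has a negative semidefinite disturbance block.

For $\mathcal{H}_2$-performance, the complete proof consists of one substitution and one sum.
These steps are classical, and the gain is that nothing else is needed.
For quadratic performance, the argument itself changes: we evaluate the dual inequality at one half of the gradients of the storage function and the performance index, and the primal dissipation inequality follows by completing two squares.
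This replaces the perturbation, the inertia computations, and both dualizations.
It also gives constants that are visibly uniform in the uncertainty.
The proofs do not use the rank and definiteness conditions that~\cite{BSA} imposes on the uncertainty and noise descriptions, nor the condition that the nonlinear uncertainty vanishes at the origin.

\vskip4pt\noindent\textit{Outline}\vskip2pt

Section~\ref{sec:setup} fixes the setting, and Section~\ref{sec:mult} establishes the one property of the multipliers that we need.
The two theorems are proved in Sections~\ref{sec:design} and~\ref{sec:nonlinear}, and Section~\ref{sec:conclusion} concludes.
The appendix, on which the theorems do not depend, explains the role of the omitted rank and definiteness conditions.

\vskip4pt\noindent\textit{Notation}\vskip2pt

All matrices are real, and $(a,b)$ is the column obtained by stacking the vectors $a$ and $b$.
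For a symmetric matrix $P$, we abbreviate
\begin{align*}
P[a]\coloneqq a^\top Pa,\qquad
P[a,b]\coloneqq\begin{bmatrix}a\\b\end{bmatrix}^\top P\begin{bmatrix}a\\b\end{bmatrix}.
\end{align*}
The Euclidean, spectral, and Frobenius norms are $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$.
A sequence belongs to $\ell_2$ if it is square-summable.

\section{Problem setup}\label{sec:setup}
Following~\cite{BSA}, we study the plant
\begin{subequations}\label{eq:sys}
\begin{align}
x_{k+1}&=Ax_k+Bu_k+B_dd_k+B_ww_k,\\
e_k&=C_ex_k+D_{eu}u_k+D_{ed}d_k,\\
z_k&=C_zx_k+D_zu_k,\qquad w_k=\Delta z_k
\end{align}
\end{subequations}
with state $x_k\in\mathbb{R}^n$, input $u_k$, disturbance $d_k$, and performance output $e_k$.
Only $\Delta$ is unknown.
For a controller $u_k=Kx_k$, we put
\begin{gather*}
A_K\coloneqq A+BK,\qquad C_K\coloneqq C_z+D_zK,\\
E_K\coloneqq C_e+D_{eu}K.
\end{gather*}

\subsubsection*{Prior knowledge on the uncertainty}
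The unknown matrix has the form $\Delta=\diag(\Delta_1,\dots,\Delta_\ell)$.
Partition $B_w=\begin{bmatrix}B_1&\cdots&B_\ell\end{bmatrix}$ according to its block rows and $I=\begin{bmatrix}L_1&\cdots&L_\ell\end{bmatrix}$ according to its block columns, so that
\begin{align}\label{eq:blocks}
B_w\Delta L_j=B_j\Delta_j.
\end{align}

\begin{assumption}\label{ass:prior}
Convex cones $\bm{P}_1,\dots,\bm{P}_\ell$ of symmetric matrices are given.
The prior set $\Dep$ consists of all $\Delta=\diag(\Delta_1,\dots,\Delta_\ell)$ with $P_j[\Delta_j^\top\zeta,\zeta]\geq0$ for all $j$, all $P_j\in\bm{P}_j$, and all vectors $\zeta$.
\end{assumption}

\subsubsection*{Prior knowledge on the disturbance}
An experiment of length $N$ provides matrices $X$, $X_+$, and $U$ whose columns are the recorded states, successor states, and inputs.
The corresponding matrix $D$ of disturbances is not measured.

\begin{assumption}\label{ass:noise}
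A convex cone $\bm{P}_d$ of symmetric matrices is given.
The set $\bm{D}$ of admissible disturbance matrices consists of all $D$ with $P_d[D^\top\zeta,\zeta]\geq0$ for all $P_d\in\bm{P}_d$ and all vectors $\zeta$.
\end{assumption}

With the known matrices
\begin{align}\label{eq:MZ}
M\coloneqq X_+-AX-BU,\qquad Z\coloneqq C_zX+D_zU,
\end{align}
the parameters that agree with both sources of information form the set
\begin{align}\label{eq:com}
\Decom\coloneqq\{\Delta\in\Dep\mid M-B_w\Delta Z\in B_d\bm{D}\}.
\end{align}
If the true parameter lies in $\Dep$ and the true disturbance matrix lies in $\bm{D}$, then a guarantee for all of $\Decom$ covers the true plant.

In~\cite{BSA}, it is further assumed that $B_1,\dots,B_\ell,B_d$ have full column rank, that each cone contains a matrix with negative definite upper left block, and that the cones can be represented by linear matrix inequalities.
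We need none of this for the two theorems.

\section{Multipliers from prior knowledge and data}\label{sec:mult}
The combined class $\bPc$ of~\cite{BSA} consists of the symmetric matrices $\Pc$ with quadratic form
\begin{align}\nonumber
\Pc[q,v]={}&\sum_{j=1}^{\ell}P_j[L_j^\top q,B_j^\top v]\\\label{eq:Pcom}
&+P_d[M^\top v-Z^\top q,B_d^\top v],
\end{align}
where $P_j\in\bm{P}_j$ and $P_d\in\bm{P}_d$.
We only use the following fact, which is the easy inclusion in~\cite[Lemma~3]{BSA}.

\begin{lemma}\label{lem:sign}
Under Assumptions~\ref{ass:prior} and~\ref{ass:noise}, let $\Delta\in\Decom$, $\Pc\in\bPc$, $v\in\mathbb{R}^n$, and $q=(B_w\Delta)^\top v$.
Then $\Pc[q,v]\geq0$.
\end{lemma}
\begin{proof}
By~\eqref{eq:blocks}, $L_j^\top q=\Delta_j^\top B_j^\top v$.
By~\eqref{eq:com}, $M^\top v-Z^\top q=D^\top B_d^\top v$ for some $D\in\bm{D}$.
Hence every term in~\eqref{eq:Pcom} is nonnegative.
\end{proof}

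The formulas~\eqref{eq:MZ} play no role here, provided that the same $M$ and $Z$ appear in~\eqref{eq:com} and~\eqref{eq:Pcom}.

\section{Robust $\mathcal{H}_2$-controller design}\label{sec:design}
We now state~\cite[Theorem~1]{BSA}.
The matrix inequality in that theorem has the inner matrix $\diag(B_dB_d^\top-\mathcal{X},\mathcal{X},\Pc)$ and an outer factor that maps $(v,q)$ to $(v,A_K^\top v+C_K^\top q,q,v)$.
Written as a quadratic form, it is~\eqref{eq:H2} below.

\begin{theorem}\label{thm:H2}
Let Assumptions~\ref{ass:prior} and~\ref{ass:noise} hold and let $D_{ed}=0$.
Suppose that $\mathcal{X}\succ0$, $K$, $\Pc\in\bPc$, and $\gamma>0$ satisfy $\tr(E_K\mathcal{X}E_K^\top)<\gamma^2$ and, for all $(v,q)\neq0$,
\begin{align}\label{eq:H2}
\mathcal{X}[A_K^\top v+C_K^\top q]-\mathcal{X}[v]+|B_d^\top v|^2+\Pc[q,v]<0.
\end{align}
Then, for every $\Delta\in\Decom$, the controller $u_k=Kx_k$ stabilizes~\eqref{eq:sys} and makes the $\mathcal{H}_2$-norm of $d\mapsto e$ smaller than~$\gamma$.
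\end{theorem}
\begin{proof}
The form in~\eqref{eq:H2} is negative definite, so it is at most $-\mu|v|^2$ for some $\mu>0$.
Let $\mathcal{A}\coloneqq A_K+B_w\Delta C_K$ be the closed-loop matrix, fix $c\in\mathbb{R}^n$, and put $v_k\coloneqq(\mathcal{A}^\top)^kc$.
At $v=v_k$ and $q=(B_w\Delta)^\top v_k$, Lemma~\ref{lem:sign} gives
\begin{align*}
|B_d^\top v_k|^2+\mu|v_k|^2\leq\mathcal{X}[v_k]-\mathcal{X}[v_{k+1}].
\end{align*}
Since $\mathcal{X}\succ0$, summation yields
\begin{align}\label{eq:sum}
\sum_{k=0}^\infty\big(|B_d^\top v_k|^2+\mu|v_k|^2\big)\leq\mathcal{X}[c].
\end{align}
Thus $v_k\to0$ for every $c$, so $\mathcal{A}^k\to0$ and the closed loop is stable.
Adding~\eqref{eq:sum} over the columns $c$ of $E_K^\top$, we obtain
\begin{align*}
\sum_{k=0}^\infty\|E_K\mathcal{A}^kB_d\|_F^2\leq\tr(E_K\mathcal{X}E_K^\top)<\gamma^2.
\end{align*}
As $D_{ed}=0$, the left side is the energy of the impulse response, which is the squared $\mathcal{H}_2$-norm.
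\end{proof}

\section{Extension to nonlinear uncertainties}\label{sec:nonlinear}
The second theorem concerns the larger interconnection
\begin{subequations}\label{eq:nl}
\begin{align}
x_{k+1}&=Ax_k+Bu_k+B_dd_k+B_ww_k+B_w'w_k',\label{eq:nlx}\\
e_k&=C_ex_k+D_{eu}u_k+D_{ed}d_k,\label{eq:nle}\\
w_k&=\Delta(C_zx_k+D_zu_k+D_{zw}'w_k'),\label{eq:nlw}\\
w_k'&=\Delta_k'(C_z'x_k+D_z'u_k).\label{eq:nlwp}
\end{align}
\end{subequations}

\begin{assumption}\label{ass:nl}
A convex cone $\bm{P}'$ of symmetric matrices is given, and $P'[\Delta_k'^\top\zeta,\zeta]\geq0$ for all $k$, all $P'\in\bm{P}'$, and all vectors $\zeta$.
\end{assumption}

The setting of~\cite{BSA} is the special case $\Delta_k'=\Delta'(x_k)$ with $\Delta'(0)=0$.
As in that paper, the values of $w'$ during the experiment are available as the columns of a matrix $W'$.
In this section, $\Decom$ and $\bPc$ are defined by~\eqref{eq:com} and~\eqref{eq:Pcom} with
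\begin{align*}
M&\coloneqq X_+-AX-BU-B_w'W',\\
Z&\coloneqq C_zX+D_zU+D_{zw}'W',
\end{align*}
so Lemma~\ref{lem:sign} still applies.
The conditions on the performance index are those of~\cite{BSA}.

\begin{assumption}\label{ass:index}
The symmetric matrix $P_p$ is invertible, and $\tilde{Q}_p\preceq0$ in the following partition according to $(d,e)$:
\begin{align*}
P_p=\begin{bmatrix}Q_p&S_p\\S_p^\top&R_p\end{bmatrix},\qquad
P_p^{-1}=\begin{bmatrix}\tilde{Q}_p&\tilde{S}_p\\\tilde{S}_p^\top&\tilde{R}_p\end{bmatrix}.
\end{align*}
\end{assumption}

To write down the design inequality, let $C_K'\coloneqq C_z'+D_z'K$ and associate with $\xi=(v,q',q,r)$ the vectors
\begin{subequations}\label{eq:aps}
\begin{align}
a&\coloneqq A_K^\top v+C_K'^\top q'+C_K^\top q+E_K^\top r,\\
p&\coloneqq B_w'^\top v+D_{zw}'^\top q,\\
s&\coloneqq B_d^\top v+D_{ed}^\top r.
\end{align}
\end{subequations}
The outer factor in~\cite[Theorem~2]{BSA} maps $\xi$ to $(v,a,q',p,q,v,r,s)$.
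The inner matrix is $\diag(-\mathcal{Y},\mathcal{Y},P',\Pc,\tilde{P}_p)$, where
\begin{align*}
\tilde{P}_p\coloneqq\begin{bmatrix}-\tilde{R}_p&\tilde{S}_p^\top\\\tilde{S}_p&-\tilde{Q}_p\end{bmatrix},
\quad\text{so}\quad\tilde{P}_p[r,s]=-P_p^{-1}[-s,r].
\end{align*}
Hence the matrix inequality of that theorem is exactly~\eqref{eq:QP} below.

\begin{theorem}\label{thm:QP}
Let Assumptions~\ref{ass:prior}--\ref{ass:index} hold.
Suppose that $\mathcal{Y}\succ0$, $K$, $\Pc\in\bPc$, and $P'\in\bm{P}'$ satisfy, for all $\xi\neq0$,
\begin{align}\label{eq:QP}
\mathcal{Y}[a]-\mathcal{Y}[v]+P'[q',p]+\Pc[q,v]-P_p^{-1}[-s,r]<0.
\end{align}
Then there is an $\varepsilon>0$ such that, for every $\Delta\in\Decom$ and every sequence $\Delta_k'$ as in Assumption~\ref{ass:nl}, the system~\eqref{eq:nl} with $u_k=Kx_k$ has the following properties.
For $d=0$, the origin is globally exponentially stable.
For every $d\in\ell_2$ and every $x_0$, we have $x,e\in\ell_2$ and
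\begin{align}\label{eq:perf}
\sum_{k=0}^\infty P_p[d_k,e_k]\leq\mathcal{Y}^{-1}[x_0]-\varepsilon\sum_{k=0}^\infty|d_k|^2.
\end{align}
\end{theorem}

For $x_0=0$, inequality~\eqref{eq:perf} is robust quadratic performance with index $P_p$.

\begin{proof}
Choose $\mu>0$ such that the form in~\eqref{eq:QP} is at most $-\mu|\xi|^2$, and let $V(x)\coloneqq\mathcal{Y}^{-1}[x]$.
Consider one step of a closed-loop trajectory, drop the time index, and write $x_+$ for the next state.
We evaluate~\eqref{eq:QP} at
\begin{align*}
v=\mathcal{Y}^{-1}x_+,\qquad q=(B_w\Delta)^\top v,\qquad q'=\Delta'^\top p,
\end{align*}
leaving $r$ free for now.
This is not circular, since $p$ depends only on $v$ and $q$.
Both multiplier terms in~\eqref{eq:QP} are nonnegative, by Assumption~\ref{ass:nl} and Lemma~\ref{lem:sign}.

Equations~\eqref{eq:nlw} and~\eqref{eq:nlwp} give
\begin{align*}
v^\top(B_ww+B_w'w')&=q^\top C_Kx+p^\top w'\\
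&=q^\top C_Kx+q'^\top C_K'x.
\end{align*}
With~\eqref{eq:nlx}, \eqref{eq:nle}, and~\eqref{eq:aps}, it follows that $v^\top x_++r^\top e=a^\top x+s^\top d$.
Put $y\coloneqq(d,e)$ and $\eta\coloneqq(-s,r)$.
Since $v^\top x_+=\mathcal{Y}[v]=V(x_+)$, the last identity reads $a^\top x=V(x_+)+\eta^\top y$.
Expanding $\mathcal{Y}[a-\mathcal{Y}^{-1}x]\geq0$ therefore shows
\begin{align*}
\mathcal{Y}[a]\geq2a^\top x-V(x)=2V(x_+)+2\eta^\top y-V(x).
\end{align*}
Inserting this into~\eqref{eq:QP}, we obtain, for every $r$,
\begin{align}\label{eq:key}
V(x_+)-V(x)+2\eta^\top y-P_p^{-1}[\eta]\leq-\mu|\xi|^2.
\end{align}
The two claims correspond to two choices of $r$.

\emph{Stability: take $r=0$.}
Then $\eta^\top y=-v^\top B_dd$ and $P_p^{-1}[\eta]=\tilde{Q}_p[s]\leq0$, so~\eqref{eq:key} gives
\begin{align*}
V(x_+)-V(x)&\leq-\mu|v|^2+2v^\top B_dd\\
&\leq-\tfrac{\mu}{2}|v|^2+\tfrac{2}{\mu}|B_dd|^2.
\end{align*}
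Since $V(x_+)\leq\|\mathcal{Y}\|\,|v|^2$, we get, with $\kappa\coloneqq\mu/(2\|\mathcal{Y}\|)$,
\begin{align*}
(1+\kappa)V(x_+)\leq V(x)+\tfrac{2}{\mu}|B_dd|^2.
\end{align*}
For $d=0$, this proves global exponential stability.
For $d\in\ell_2$, summation gives $\sum_kV(x_k)<\infty$, and hence $x,e\in\ell_2$.

\emph{Performance: take $r=S_p^\top d+R_pe$.}
This is the second block of $P_py$, so $P_py-\eta=(h,0)$ for some vector $h$.
Therefore
\begin{align*}
\tilde{Q}_p[h]=P_p^{-1}[P_py-\eta]=P_p[y]-2\eta^\top y+P_p^{-1}[\eta],
\end{align*}
and adding this identity to~\eqref{eq:key} yields the dissipation inequality
\begin{align}\label{eq:diss}
V(x_+)-V(x)+P_p[d,e]\leq-\mu|\xi|^2+\tilde{Q}_p[h].
\end{align}
It remains to bound the right side by $-\varepsilon|d|^2$.
The first block of $y=P_p^{-1}(\eta+(h,0))$ is $d=T\xi+\tilde{Q}_ph$, where the linear map $T\xi\coloneqq\tilde{S}_pr-\tilde{Q}_ps$ does not involve the uncertainties.
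Since $\tilde{Q}_p\preceq0$,
\begin{align*}
|d|^2\leq2\|T\|^2|\xi|^2-2\|\tilde{Q}_p\|\,\tilde{Q}_p[h].
\end{align*}
So any $\varepsilon>0$ with $2\varepsilon\|T\|^2\leq\mu$ and $2\varepsilon\|\tilde{Q}_p\|\leq1$ gives the required bound.
Summing~\eqref{eq:diss} over time and using $V\geq0$ proves~\eqref{eq:perf}, where the series converge because $d,e\in\ell_2$.
\end{proof}

\begin{example}
For an $\ell_2$-gain bound $\gamma$, the index is $P_p=\diag(-\gamma^2I,I)$.
The test vector has $r=e$, and the last term in~\eqref{eq:diss} is the familiar square $-|\gamma d-s/\gamma|^2$.
For strict passivity, $Q_p=R_p=0$ and $S_p=-I$.
Then $r=-d$ and $\tilde{Q}_p=0$, so~\eqref{eq:diss} gives $\varepsilon=\mu$ at once.
In particular, a singular $\tilde{Q}_p$ needs no separate treatment.
\end{example}

One could also shorten the proof in~\cite{BSA} by substituting both uncertainties first and then dualizing once, in the manner of~\cite{vWCRT,NvW}.
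That route still requires the dualization lemma and the inertia of $P_p$.
It also leaves one to show that the resulting strict inequalities hold with a margin independent of the uncertainty.
In the proof above, the dualization is carried out by two squares, and the margin is read off from the right side of~\eqref{eq:diss}.
This is possible because only one implication is needed, whereas the dualization lemma is an equivalence.

\section{Conclusion}\label{sec:conclusion}
We proved the two design theorems of~\cite{BSA} by evaluating their matrix inequalities at explicit vectors.
The prior knowledge and the data enter only through the sign of the terms in~\eqref{eq:Pcom}.
A trajectory of the transposed closed loop gives the $\mathcal{H}_2$-bound when $D_{ed}=0$.
For an index as in Assumption~\ref{ass:index}, the choice $v=\mathcal{Y}^{-1}x_+$ gives stability with $r=0$ and quadratic performance with $r=S_p^\top d+R_pe$.
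Like the original theorems, these results are sufficient conditions, and we have not addressed their conservatism.

\section*{Appendix: Exactness of the multiplier description}
The rank and definiteness conditions of~\cite{BSA} ensure that the converse of Lemma~\ref{lem:sign} holds.
This is the other inclusion in~\cite[Lemma~3]{BSA}.
The proof below is the kernel argument of that paper, with the noise treated as one more uncertainty block.

\begin{proposition}
In addition to Assumptions~\ref{ass:prior} and~\ref{ass:noise}, suppose that $B_1,\dots,B_\ell,B_d$ have full column rank and that each of $\bm{P}_1,\dots,\bm{P}_\ell,\bm{P}_d$ contains a matrix with negative definite upper left block.
If $\Pc[\tilde{\Delta}^\top v,v]\geq0$ for all $v$ and all $\Pc\in\bPc$, then $\tilde{\Delta}\in B_w\Decom$.
\end{proposition}
\begin{proof}
Put $B_0\coloneqq B_d$, $\bm{P}_0\coloneqq\bm{P}_d$, $G_0\coloneqq M-\tilde{\Delta}Z$, and $G_j\coloneqq\tilde{\Delta}L_j$ for $j\geq1$.
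By~\eqref{eq:Pcom},
\begin{align*}
\sum_{j=0}^\ell P_j[G_j^\top v,B_j^\top v]\geq0
\end{align*}
for all $v$ and all $P_j\in\bm{P}_j$.
Scaling all but one of the $P_j$ towards zero shows that each term is nonnegative.
If we take $P_j$ with negative definite upper left block, we see that $B_j^\top v=0$ forces $G_j^\top v=0$.
Hence $G_j=B_j\Delta_j$ for some $\Delta_j$.
Since $B_j^\top$ is surjective, $P_j[\Delta_j^\top\zeta,\zeta]\geq0$ for all $\zeta$ and all $P_j\in\bm{P}_j$.
Thus $\Delta\coloneqq\diag(\Delta_1,\dots,\Delta_\ell)\in\Dep$ and $\Delta_0\in\bm{D}$, while $\tilde{\Delta}=B_w\Delta$ and $M-B_w\Delta Z=B_d\Delta_0$.
\end{proof}

\end{document}
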